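# An Asymptotically Sharp Barrier Gain Rule for Safe Frequency Control with Sinusoidal Tie-Line Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mo and Liu combine a feedback optimization (FO) controller with a barrier-based safety corrector. They analyze this scheme on linearized tie-lines and simulate it on sinusoidal ones. We ask how small the barrier gain may be on the sinusoidal network before the corrector itself prevents frequency restoration. Consider a lossless network with zero scheduled flows and a common safe band $[-\bar w,\bar w]$. For an area with inertia $M$ and total tie-line strength $S$, let $\beta^*>0$ solve $M\beta^*\sqrt{\beta^{*2}+\bar w^2}=S$. If each area's gain exceeds its $\beta^*$ by an explicit margin, frequency is restored along every solution on which the corrector stays feasible. The margin vanishes as the damping tends to zero and the quadratic cost coefficient tends to infinity. In that limit the rule is sharp: one area with any gain below $\beta^*$ sustains a safe, feasible periodic oscillation in a suitable network whose other areas obey the rule. We also construct three identical areas, with gains arbitrarily close to critical, that have an exponentially attracting pole-slipping motion inside the safe band.

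**Key words:** Control barrier functions, frequency regulation, swing equations, loss of synchronism.

## 1 Introduction

Control barrier functions (CBFs) keep the frequency of a power system within limits by making small changes to an existing controller [1–4]. In the scheme of Mo and Liu [1], each area clips the output of an FO controller so that its frequency deviation obeys $|\dot w_i+\beta_iw_i|\le\beta_i\bar w$. Every positive gain $\beta_i$ is admitted there, and a smaller gain is described as the more conservative choice.

Existing convergence results for such designs mostly take one of two forms. The first controls the instantaneous power of the correction. Zhang and Cortés [2] treat the sinusoidal swing equations with a correction designed never to have the sign of the frequency deviation. Pointwise power conditions for general passive systems appear in [5,6]. The second form uses linearity of the plant. Safety filters can create undesired equilibria and limit cycles [7], and under suitable hypotheses large gains exclude cycles for planar linear plants [8]. Global stability has been characterized for planar linear plants with one affine constraint [9], and quadratic certificates are available in higher dimensions [10].

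Neither approach covers the corrector of [1] on a sinusoidal network. This corrector also limits the rate at which the frequency *returns* to its nominal value, and while doing so it injects energy. What matters is its net work over an entire activation. The contributions of this paper, for lossless networks with zero scheduled flows and a common symmetric band, are as follows.

(1) We prove that the local inequality
$$S_i<(\beta_iM_i-D_i-\ell_i)\sqrt{\beta_i^2+\bar w^2}$$
restores frequency along every feasible solution when it holds in all areas (Theorem 1). Here $D_i$ is the damping and $\ell_i$ is an explicit term due to the FO controller. The topology and the initial angles are unrestricted, and the corrector may inject power during part of an activation.

(2) We prove that the rule is sharp as $D_i,\ell_i\to0$, for every inertia, line strength and band width (Theorem 2 and Corollary 1).

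(3) We show that just below the critical gain, a triangle of identical areas can lose synchronism on an open set of initial conditions while meeting all frequency and capacity limits (Theorem 3). Without the corrector, the same network restores frequency from every initial condition.

Section 2 states the problem, and Section 3 collects basic estimates. Sections 4 and 5 prove the rule and its sharpness. Section 6 treats the three-area system, and Section 7 concludes.

*Notations:* We write $x_+=\max\{x,0\}$ and $\mathrm{dz}_c(q)=(q-c)_+-(-q-c)_+$. The mean of a periodic function is $\langle f\rangle$. A function is antiperiodic if $f(t+T)=-f(t)$, and $C^k_T$, $L^p_T$ are the corresponding spaces of antiperiodic functions. The symbol $[\,\cdot\,]_{\mathcal P}$ sets to zero a velocity pointing out of the interval $\mathcal P$ at an endpoint. The all-ones vector is $\mathbf 1$.

## 2 Problem Formulation

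### 2.1 Power Network Model

The areas form a connected graph with line strengths $B_{ij}=B_{ji}\ge0$. Area $i$ has angle $\theta_i$ and frequency deviation $w_i$. Its net export and total line strength are
$$\varphi_i=\sum_jB_{ij}\sin(\theta_i-\theta_j),\qquad S_i=\sum_jB_{ij}.$$

Net loads are constant. Let $p_i$ be the generation reference minus the net load, and let $v_i$ be the safety correction. The capacity interval, shifted by the net load, is a compact interval $\mathcal P_i$ with $0$ in its interior. After a shift of the multiplier $\xi_i$, the controller of [1] on the sinusoidal network reads
$$\dot\theta_i=w_i,\qquad M_i\dot w_i=-D_iw_i+p_i+v_i-\varphi_i,\tag{1a}$$
$$\dot p_i=[-a_ip_i-\xi_i-w_i]_{\mathcal P_i},\qquad\dot\xi_i=p_i,\tag{1b}$$
$$v_i=-\mathrm{dz}_{\beta_iM_i\bar w}(q_i),\qquad q_i=(\beta_iM_i-D_i)w_i+p_i-\varphi_i.\tag{1c}$$

Here $M_i,D_i,\beta_i,\bar w>0$, and $a_i$ is the quadratic cost coefficient. We assume $a_i\ge2$, and Remark 2 extends the gain rule to smaller values. System (1) is a globally Lipschitz field projected on a box, so it has unique complete Carathéodory solutions for $p_i(0)\in\mathcal P_i$ [11].

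A solution is *feasible* if $p_i+v_i\in\mathcal P_i$ at all times. Equation (1c) projects $p_i$ onto the interval defined by the two CBF conditions. Since $p_i\in\mathcal P_i$, this projection lies in $\mathcal P_i$ exactly when the two intervals meet. Thus the feasible solutions of (1) are exactly the closed-loop trajectories along which the quadratic program of [1] is solvable, which is Assumption 1 of [1].

### 2.2 Control Targets

A solution is *safe* if $|w_i|\le\bar w$ at all times. It is *regulating* if $w_i,p_i,\xi_i,\varphi_i\to0$ for all $i$. From (1a) and (1c),
$$M_i(\dot w_i+\beta_iw_i)=q_i+v_i\in[-\beta_iM_i\bar w,\ \beta_iM_i\bar w].\tag{2}$$
Hence the band is forward invariant for every gain. The question is which gains make every feasible solution regulating.

## 3 Preliminaries

### 3.1 Energy Balance

Define
$$V=\tfrac12\sum_i(M_iw_i^2+p_i^2+\xi_i^2)+\sum_{i<j}B_{ij}\big(1-\cos(\theta_i-\theta_j)\big)\ge0.$$
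The projection in (1b) cannot increase $p_i\dot p_i$, so almost everywhere
$$\dot V\le-\sum_i(D_iw_i^2+a_ip_i^2)+\sum_iv_iw_i.\tag{3}$$
If the corrector is removed, (3) and Barbalat's lemma give $w\to0$ from every initial condition.

**Remark 1.** The proof of [1, Theorem 2], which concerns the linearized model, uses $v_iw_i\le0$. This inequality can fail. When $w_i<0$ and the import $-\varphi_i$ is large, the upper barrier is active and $v_iw_i>0$. We do not use that theorem, and our examples do not concern the linearized model.

### 3.2 Ultimate Bounds

Set
$$\ell_i=\frac2{a_i}+\frac2{a_i^2\beta_i}.$$

**Lemma 1.** *Along every solution of (1), as $t\to\infty$,*
$$\limsup|w_i|\le\bar w,\qquad\limsup|p_i|\le\frac{2\bar w}{a_i}\le\ell_i\bar w,\qquad\operatorname{ess\,lim\,sup}|\dot p_i|\le\ell_i\beta_i\bar w.$$

*Proof:* Drop the index. By (2), $\limsup|w|\le\bar w$ and $\limsup|\dot w|\le2\beta\bar w$.

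Let $\rho\in(0,1]$ solve $\rho^2-a\rho+1=0$, and put $\zeta=\xi+\rho p$. There are three cases.

- If the projection is inactive, then $\dot\zeta=-\rho(\zeta+w)$.
- If it is active at the upper endpoint, then $\zeta\le\xi+ap\le-w$.
- If it is active at the lower endpoint, then $\dot\zeta=\min\mathcal P<0$.

So for each $\epsilon>0$ and all late times, $\zeta$ decreases at a uniform rate whenever $\zeta\ge\bar w+\epsilon$. With the symmetric argument, $\limsup|\zeta|\le\bar w$. The identity $\rho\dot\xi=\zeta-\xi$ gives $\limsup|\xi|\le\bar w$. The bound on $p$ follows from $\frac d{dt}|p|\le-a|p|+|\xi+w|$.

Finally, write $\Delta_sf(t)=f(t+s)-f(t)$. Monotonicity of the normal cone of $\mathcal P$ gives
$$\tfrac d{dt}|\Delta_sp|\le-a|\Delta_sp|+|\Delta_s(\xi+w)|.$$
Integrate, divide by $s$, and let $s\to0$. This bounds $|\dot p|$ asymptotically by $(2\bar w/a+2\beta\bar w)/a=\ell\beta\bar w$. ∎

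The same computation applies to the periodic response $p=-H_aw$ of the unprojected controller, where $H_a(s)=s/(s^2+as+1)$. It gives
$$\|H_aw\|_\infty\le(2/a)\|w\|_\infty.\tag{4}$$

## 4 Local Barrier Gain Rule

The rule for area $i$ is
$$S_i<(\beta_iM_i-D_i-\ell_i)\sqrt{\beta_i^2+\bar w^2}.\tag{5}$$

### 4.1 Work Done During One Activation

An *activation* of area $i$ is a maximal open time interval on which $v_i\ne0$. We estimate the work $\int v_i\,d\theta_i$ by comparing instants at which the area has the same angle.

**Lemma 2.** *Let area $i$ satisfy (5). Along any solution, every bounded activation $(t_0,t_1)$ that starts sufficiently late satisfies $\int_{t_0}^{t_1}v_iw_i\,dt\le0$.*

*Proof:* Drop the index $i$. By (5), there is $\lambda>1$ such that $\mu=\beta M-D-\lambda\ell$ is positive and
$$\lambda S\le\mu\sqrt{\beta^2+\bar w^2}.\tag{6}$$
By Lemma 1, at late times $|w_j|\le\lambda\bar w$ for all $j$, $|p|\le\lambda\ell\bar w$, and $|\dot p|\le\lambda\ell\beta\bar w$.

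By symmetry, assume $h=-v>0$ on $(t_0,t_1)$. On this interval,
$$\dot w=\beta(\bar w-w),\qquad g:=-\varphi=h+\beta M\bar w-(\beta M-D)w-p.\tag{7}$$
If $w(t_0)\ge0$, then $vw\le0$ throughout. So assume $w(t_0)<0$. Then $w$ is increasing and concave, and $\theta$ is strictly convex. We claim that
$$t_0\le s<t\le t_1,\quad\theta(t)\le\theta(s)\quad\Longrightarrow\quad h(s)\le h(t).\tag{8}$$

Suppose instead that $h(s)>h(t)\ge0$. Let $-m\le0$ be the mean of $w$ on $[s,t]$. By (7), $w(t)-w(s)=\beta(\bar w+m)(t-s)$. By concavity, $w(s)+w(t)\le-2m\le0$. Hence
$$g(s)-g(t)>\mu\beta(\bar w+m)(t-s),\qquad\tfrac12\big(g(s)+g(t)\big)>\mu\bar w.\tag{9}$$

Write the values of $\theta_j-\theta$ at $s$ and $t$ as $\alpha_j+\delta_j$ and $\alpha_j-\delta_j$. Then $2|\delta_j|\le\lambda(\bar w+m)(t-s)$, and
$$g(s)-g(t)=2\sum_jB_{ij}\cos\alpha_j\sin\delta_j,\qquad\tfrac12\big(g(s)+g(t)\big)=\sum_jB_{ij}\sin\alpha_j\cos\delta_j.$$
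Together with (9), this yields
$$\sum_jB_{ij}|\cos\alpha_j|>\frac{\mu\beta}\lambda,\qquad\sum_jB_{ij}|\sin\alpha_j|>\mu\bar w.$$
The planar vector formed by these two sums has length at most $S$. This contradicts (6) and proves (8).

For $s\in(t_0,t_1)$ we have $h(s)>0=h(t_1)$, so (8) gives $\theta(t_1)>\theta(s)$. Thus $\theta$ falls to a minimum and returns to $\theta(t_0)$ at some time $t_2\le t_1$. By (8), at each intermediate angle, $h$ is at least as large on the way up as on the way down. Therefore $\int_{t_0}^{t_2}h\,d\theta\ge0$. On $[t_2,t_1]$ we have $hw\ge0$. ∎

### 4.2 Frequency Restoration

**Theorem 1.** *Suppose every area satisfies (5). Then every solution of (1), and in particular every feasible solution, is regulating. All correctors are inactive after a finite time.*

*Proof:* By Lemma 1 and (1c), $w$, $p$ and $v$ are bounded. Within an activation, $v_iw_i>0$ only while $w_i$ moves toward zero at speed at least $\beta_i\bar w$. The work over any part of one activation is therefore bounded above by a constant.

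Any late time interval meets at most two activations of area $i$ that it does not contain. By Lemma 2, $\int_0^tv_iw_i$ is thus bounded above uniformly in $t$. Then (3) gives $w,p\in L^2$. Both are Lipschitz, so $w,p\to0$.

Each $q_i$ is Lipschitz in time, and by (2) so is $\dot w_i$. Barbalat's lemma gives $\dot w_i\to0$. By (2), the saturated value $q_i+v_i$ of $q_i$ tends to zero. Hence $v_i=0$ eventually, $q_i\to0$, and $\varphi_i\to0$. The projection in (1b) is eventually inactive, so the same lemma gives $\dot p_i\to0$ and then $\xi_i\to0$. ∎

**Remark 2.** For $0<a_i<2$, use the bound $|p_i|\le R_i:=\max_{p\in\mathcal P_i}|p|$ in Lemma 1. Theorem 1 then holds with $\ell_i=\max\{R_i/\bar w,\ 2/a_i+R_i/(a_i\beta_i\bar w)\}$.

**Remark 3.** As $D_i,\ell_i\to0$, rule (5) becomes $\beta_i>\beta^*(M_i,S_i,\bar w)$, where
$$\beta^*(M,S,\bar w)=\left(\sqrt{\frac{S^2}{M^2}+\frac{\bar w^4}4}-\frac{\bar w^2}2\right)^{1/2}.\tag{10}$$
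For a narrow band, $\beta^*$ is close to the local swing frequency $\sqrt{S/M}$. For a wide band, it is close to $S/(M\bar w)$. An inertia constant of 5 s at 50 Hz, $S=0.5$ p.u. and a band of $\pm0.1$ Hz give $\beta^*\approx3.9\ \mathrm s^{-1}$.

## 5 Sharpness Analysis

Fix $M,S,\bar w>0$, a capacity interval $\mathcal P$, and a gain $0<\beta<\beta^*(M,S,\bar w)$. Call the area with these data area 0. We first find a safe motion of a neighbor that draws net energy from area 0. We then build a network that produces this motion and is sustained by that energy.

### 5.1 An Area That Exports Energy

For a half-period $T$, write
$$\omega_k=(2k-1)\pi/T,\qquad z_k(t)=\cos(\omega_kt+\phi_k),\qquad z=(z_1,\dots,z_K)^\top.$$

**Lemma 3.** *There are $T$, $K$, phases $\phi_k$ and a waveform $\Theta=x^{*\top}z$ with*
$$\|\dot\Theta\|_\infty<\bar w,\qquad\sin(\phi_k-\phi_{k-1}-2\phi_1)\ne0\quad(2\le k\le K),\tag{11}$$
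*such that the following holds for all sufficiently small $D$ and $1/a$. Tie area 0 by one line of strength $S$ to a prescribed angle $\vartheta\in C^0_T$ near $\Theta$. Then it has a feasible antiperiodic solution whose export $\mathcal E(\vartheta)=S\sin(\theta_0-\vartheta)\in C_T^0$ depends continuously on $\vartheta$, and $\langle\mathcal E(\Theta)\dot\Theta\rangle>0$.*

*Proof:* *Step 1: a motion that touches the upper barrier at negative frequency.* Put $\sigma^2=S/M$, so that $\sigma^4>\beta^4+\beta^2\bar w^2$. Consider the undamped, uncontrolled area
$$\dot w=\sigma^2\sin\chi,\qquad\dot\chi=u-w,\qquad y:=w+\dot w/\beta,$$
where $u$ is the neighbor's frequency and $\chi$ is the line angle.

For small $\eta\ge0$, define $\chi_*\in(0,\pi/2)$ by $\sigma^2\sin\chi_*=\beta(\bar w+\eta)$. At $\eta=0$ we have $\sigma^2\cos\chi_*>\beta^2$ and $\chi_*\le\frac\pi2\sin\chi_*<\pi\bar w/(2\sigma)$. We can therefore fix $u_-<\bar w$ such that, for all small $\eta\geq 0$,
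$$\sigma^2(u_--\eta)\cos\chi_*>\beta^2(\bar w+\eta),\qquad\frac{2\chi_*}{u_--\eta}<\frac\pi\sigma.\tag{12}$$

Start at $t=0$ from $(w,\chi)=(-\eta,\chi_*)$, where $y=\bar w$. For $t>0$ take $u=-u_-$. While $\chi\ge0$, we have $w\ge-\eta$ and $\dot\chi\le-(u_--\eta)$, and (12) gives $\dot y<0$. So the motion reaches a state $(w_1,0)$ with $w_1<\bar w$, at a time $t_+\le\chi_*/(u_--\eta)$. With $E=\sigma^2(1-\cos\chi_*)$, conservation of pendulum energy gives
$$(w_1+u_-)^2=(u_--\eta)^2+2E.$$
In particular, $w_1>\eta$ for small $\eta$.

For $t<0$ take $u=u_+$, defined by $(w_1+u_+)^2=(u_++\eta)^2+2E$. As $\eta\to0$, we have $u_+\to u_-$. Backward in time, the motion reaches $(-w_1,0)$ at a time $-t_-$ with $t_-\le\chi_*/u_+$. Both $w$ and $\chi$ increase on $[-t_-,0]$, and so does $y$.

Fix $\eta>0$ small enough that $0<u_+<\bar w$ and $T:=t_-+t_+<\pi/\sigma$. Extend the motion antiperiodically. Let $\theta^*$ be the antiperiodic primitive of $w$, and put $\vartheta^*=\theta^*+\chi$. Then $\vartheta^*$ has Lipschitz constant below $\bar w$. Also $|y|\le\bar w$, with equality only on $T\mathbb Z$, where $yw<0$.

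*Step 2: the controlled response.* The operator $\partial_t^{-2}$ has norm $(T/\pi)^2<\sigma^{-2}$ on $L^2_T$. By contraction, the equation
$$M\ddot\theta=S\sin(\vartheta-\theta)+f\tag{13}$$
has a unique antiperiodic solution for each $(\vartheta,f)\in C^0_T\times L^1_T$. The solution map is Lipschitz into $L^2_T$, and hence, by (13), into $C^1_T$.

Put $p=-H_a\dot\theta$ and $q=(\beta M-D)\dot\theta+p+S\sin(\vartheta-\theta)$. With the projection inactive, the equations of area 0 are
$$f=\Phi(f):=-\mathrm{dz}_{\beta M\bar w}(q)+p-D\dot\theta.$$
We include the limiting case $1/a=0$ by setting $p=0$.

At $(\vartheta,f,D,1/a)=(\vartheta^*,0,0,0)$, we have $q=\beta My$ and $\Phi(0)=0$. Let $U$ be a small neighborhood of $T\mathbb Z$, with measure $|U|$ per period. For nearby data, $|q|<\beta M\bar w$ outside $U$ and $q\dot\theta<0$ inside $U$. By (4), the Lipschitz constant of $\Phi$ in $L^1_T$ is then $O(|U|+D+1/a)$.

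Thus $\Phi$ has a small fixed point. It is continuous in $\vartheta$ and converges to that of the limiting case as $D,1/a\to0$. For data close enough to the base point, $\|p\|_\infty$ and $\|v\|_\infty$ are so small that the projection is inactive and the solution is feasible.

*Step 3: positive export.* The product $\mathcal E\cdot(\dot\theta-\dot\vartheta)$ is a total derivative. So (13) gives $\langle\mathcal E\dot\vartheta\rangle=\langle f\dot\theta\rangle$ for Lipschitz $\vartheta$. When $D=1/a=0$, we have $f=v$, and $v\dot\theta>0$ wherever $v\ne0$. The mean is therefore positive whenever the solution of (13) with $f=0$ has $\max|q|>\beta M\bar w$.

This is the case for
$$\vartheta=(1+\epsilon)\theta^*+\arcsin\big((1+\epsilon)\sin\chi\big),$$
whose response is $(1+\epsilon)\theta^*$. For small $\epsilon>0$, this $\vartheta$ is near $\vartheta^*$ and has Lipschitz constant below $\bar w$. Its Fejér means converge uniformly, contain only odd harmonics, and have no larger Lipschitz constant. Take one of high order and perturb its phases to obtain $\Theta$ satisfying (11). Positivity persists for small $D$ and $1/a$. ∎

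### 5.2 A Network That Carries the Waveform

Area 0 supplies energy in total, but it may drain individual harmonics. The rest of the network must therefore resonate at $\omega_1,\dots,\omega_K$, pass energy between these modes, and stay in the band.

Let $\Lambda=\mathrm{diag}(\omega_k^2)$ and $\mathcal C=\{x\in\mathbb R^K:\|x^\top\dot z\|_\infty<\bar w\}$. We describe the motion $x_j^\top z$ of node $j$ by the point $x_j$, and collect these points as the rows of a matrix $X$.

For a symmetric matrix $L$ with $L\mathbf 1=0$ and weights $b_{jl}=-L_{jl}$, define
$$Q_L(z)=\sum_{j<l}b_{jl}\big((x_j-x_l)^\top z\big)^4,\qquad\mathcal T_k(L)=\langle\dot z_k\,\partial_kQ_L(z)\rangle.$$
The vector $\mathcal T(L)$ measures the energy transfer between modes caused by cubic line forces. Its entries sum to zero. Let $\mathcal S$ be the space of symmetric $\Delta$ with $\Delta\mathbf 1=0$ and $\Delta X=0$.

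**Lemma 4.** *There are points $x_1=x^*,x_2,\dots,x_J\in\mathcal C$ spanning $\mathbb R^K$, a positive diagonal matrix $\mathsf M=\mathrm{diag}(m_j)$, and a Laplacian $L$ with all $b_{jl}>0$, such that:*

*(a) $LX=\mathsf MX\Lambda$;*

*(b) $\mathcal T(L)=0$, and $\mathcal T$ maps $\mathcal S$ onto $\mathbf 1^\perp$;*

*(c) every eigenvector of $\mathsf M^{-1}L$ whose eigenvalue is the square of an odd multiple of $\pi/T$ is a multiple of a column of $X$.*

*Proof:* *Step 1: a grid.* Begin with the points $\{-r,0,r\}^K\subset\mathcal C$, for small $r>0$, and unit masses. Let $E_k$ average a function on the grid over its $k$th coordinate, and let $E$ average over the whole grid. Set
$$L=\sum_k\big(\omega_k^2-\tfrac12\omega_1^2\big)(I-E_k)+\tfrac12\omega_1^2(I-E).$$
All weights are positive, and (a) holds. The form $Q_L$ is even in each variable. Every such quartic has zero transfer, because $\langle z_k\dot z_kz_l^2\rangle=0$ for all $k,l$.

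*Step 2: adjusting the transfer.* Suppose $c^\top\mathbf 1=0$ and $c^\top X=0$. Expanding the fourth power gives
$$Q_{cc^\top}=-3\mathsf q_c^2,\qquad\mathsf q_c(z)=\sum_jc_j(x_j^\top z)^2.\tag{14}$$
The monomials of degree at most two are linearly independent on the grid. Hence every quadratic form equals $\mathsf q_c$ for some such $c$ supported on the grid. Squares of quadratic forms span the quartic forms. So every quartic form is $Q_\Delta$ for some $\Delta\in\mathcal S$ supported on the grid.

We have $\mathcal T_k=\omega_k\,\partial\langle Q\rangle/\partial\phi_k$, and for $k\ge2$,
$$\langle z_1^2z_{k-1}z_k\rangle=\tfrac18\cos(\phi_k-\phi_{k-1}-2\phi_1).$$
By (11), the last nonzero entry of the corresponding transfer vector is in position $k$. These $K-1$ vectors therefore span $\mathbf 1^\perp$.

*Step 3: adding one point.* Suppose a list of points contains the grid and satisfies (a) with positive masses and weights. We claim that the linear map
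$$(\delta\mathsf M,\delta L)\mapsto\delta L\,X-\delta\mathsf M\,X\Lambda\tag{15}$$
is onto. A matrix with rows $y_j^\top$ that is orthogonal to its range satisfies
$$(y_j-y_l)^\top(x_j-x_l)=0,\qquad y_j^\top\Lambda x_j=0\qquad\text{for all }j,l.$$

Testing the first relation against the grid points $0,r\mathbf e_1,\dots,r\mathbf e_K$ shows that $y_j=Wx_j+y_0$ with $W$ skew-symmetric. This is the classical infinitesimal rigidity of a complete framework. The second relation is then a polynomial identity of degree two on the grid, so it holds everywhere. It gives $y_0=0$ and $\Lambda W=W\Lambda$. The entries of $\Lambda$ are distinct, so $W=0$, which proves the claim.

Now let $(I-s\Lambda)x$ lie in the interior of the convex hull of the list, for some $s>0$. Write it as $\sum_j\alpha_jx_j$ with $\alpha_j>0$ and $\sum_j\alpha_j=1$. Add the point $x$ with mass $\eta$ and weights $\eta\alpha_j/s$. The new row of (a) holds exactly. The old rows acquire an error $O(\eta)$, which (15) removes by an $O(\eta)$ change of the old masses and weights. For small $\eta$, these remain positive.

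*Step 4: reaching $x^*$.* The map $e^{-t\Lambda}$ acts on $x^\top\dot z$ as the heat semigroup, so it does not increase the sup norm. Let $P_s=(I-s\Lambda)/(1-s^2)$. Its diagonal entries are $\exp(-s\omega_k^2(1+O(s)))$, so
$$\sup_{i\ge0}\|P_s^i-e^{-is\Lambda}\|\to0\qquad(s\to0).$$
For small $s$, the points $x^{(i)}=P_s^ix^*$ therefore lie in $\mathcal C$ and tend to zero. They satisfy $(I-s\Lambda)x^{(i)}=(1-s^2)x^{(i+1)}$.

Start from an index for which $x^{(i+1)}$ is in the hull of the grid. Since $0$ is interior to that hull, Step 3 adds $x^{(i)},\dots,x^{(0)}=x^*$ in turn. With the added masses small enough, $\mathcal T(L)$ is as small as we wish. By Step 2, a small change of the grid weights cancels it and preserves (a). This gives (a) and (b).

*Step 5: removing other resonances.* Sum $cc^\top$ over a basis of the vectors $c$ orthogonal to $\mathbf 1$ and to the columns of $X$. For each basis vector, add similar terms realizing all the other sign changes $\mathsf q_c(\pm z_1,\dots,\pm z_K)$. The sum $\Delta^+\in\mathcal S$ is positive semidefinite, with kernel spanned by $\mathbf 1$ and the columns of $X$. By (14), $Q_{\Delta^+}$ is even in each variable, so $\mathcal T(\Delta^+)=0$.

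Replacing $L$ by $L+\eta\Delta^+$ preserves (a) and (b). On the $\mathsf M$-orthogonal complement of that kernel, all eigenvalues increase strictly with $\eta$. Thus (c) holds for all but countably many small $\eta>0$. ∎

### 5.3 Sustained Oscillation

**Theorem 2.** *Let $0<\beta<\beta^*(M,S,\bar w)$. For all sufficiently small $D>0$ and sufficiently large $a$, there is a connected network with the following properties.*

*(a) Area 0 has data $M,D,a,\beta,\mathcal P$ and total line strength $S$.*

*(b) Every other area satisfies (5).*

*(c) System (1) has a nonconstant periodic solution that is safe and feasible.*

*Proof:* Fix $\Theta,D,a$ from Lemma 3 and $X,\mathsf M,L$ from Lemma 4. We use a Lyapunov–Schmidt reduction in which some network parameters are unknowns. Until Step 5, we omit the correctors and projections of all areas except area 0.

*Step 1: the network.* By Lemma 4(a), $X^\top\mathsf M\mathbf 1=0$, and $X^\top\mathsf MX=\mathrm{diag}(\hat m_k)$ with $\hat m_k>0$. For diagonal $\Xi$, put
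$$L_\Xi=\mathsf MX\Xi(X^\top\mathsf MX)^{-1}X^\top\mathsf M.$$
This matrix is symmetric, $L_\Xi\mathbf 1=0$, and $L_\Xi X=\mathsf MX\Xi$.

The unknown parameters are $\varpi=(\Delta,\gamma,\Xi)$, with $\Delta\in\mathcal S$ small and $\gamma>0$. Take $\nu>0$ small, let $n$ be a large integer, and set $G=n^2/\nu$. Let $b_{jl}>0$ now denote the weights of $L+\Delta+n^{-2}L_\Xi$. The network consists of the following parts.

- Hubs $j=1,\dots,J$ have inertia $Gm_j$ and damping $G\gamma m_j/n^2$.
- Each pair of hubs is joined by a path of $n$ lines, each of strength $Gnb_{jl}$.
- The inner areas of this path have inertia $Gnb_{jl}\epsilon^2$ and damping $4Gnb_{jl}\epsilon$.
- Area 0 is tied to hub 1 by a line of strength $S$.

All hubs and inner areas have cost coefficient $a'$.

*Step 2: eliminating the paths.* Let the hub angles range over a compact subset of $C^1_T$, bounded independently of $n$. Let $\varpi$ range over a compact set on which the weights stay positive.

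On one path, let $\delta$ be the difference of the end angles. Write the inner angles as $\bar\vartheta+\psi$, where $\bar\vartheta$ interpolates the end angles linearly. Let $A$ be the Dirichlet Laplacian of the path, whose eigenvalues lie in $(0,4)$. The inner exports divided by $Gnb_{jl}$ equal $A(\psi-R(\psi,\delta))$, where $R$ is smooth and odd, with
$$R(0,\delta)=0,\qquad\partial_\psi R(0,\delta)=(1-\cos(\delta/n))I.$$

With $\mathcal J=(\epsilon^2\partial_t^2+4\epsilon\partial_t+A)^{-1}A$, the inner equations become
$$\psi=(\mathcal J-I)\bar\vartheta+\mathcal JR(\psi,\delta)-(Gnb_{jl})^{-1}\mathcal JA^{-1}H_{a'}\partial_t(\bar\vartheta+\psi).\tag{16}$$
In the eigenbasis of $A$, each component of $\mathcal J$ is overdamped. It is convolution with a probability density that concentrates at zero as $\epsilon\to0$. Use the maximum of the $C^1$ norms of the components in this basis, so that $\|\mathcal J\|\le1$.

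For fixed large $n$, the middle term of (16) has Lipschitz constant at most $1/2$ on a small ball. The first term tends to zero uniformly as $\epsilon\to0$. For fixed $\epsilon$, the operator in the last term has norm $O(1/a')$ by (4). Choosing $\epsilon$ and then $a'\ge n^2$, we obtain a solution with $\|\psi\|_{C^1}\le n^{-5}$. It is continuous in the hub angles and in $\varpi$. The flow at either end of the path is then
$$Gb_{jl}\big(\delta-\delta^3/(6n^2)+O(n^{-4})\big).$$

*Step 3: the hub equations.* Write the hub angles as $Xz+n^{-2}y$. Their equations become
$$\mathcal L_\Delta y:=\mathsf M\ddot y+(L+\Delta)y=F(\varpi)+r_n(y,\varpi),\tag{17}$$
where
$$F(\varpi)=-\mathsf MX(\Xi z+\gamma\dot z)+\tfrac16N_{L+\Delta}(Xz)+\nu\,\mathcal E(\Theta)\mathbf e_1$$
and $N_L(\theta)_j=-\sum_{l\ne j}L_{jl}(\theta_j-\theta_l)^3$. On any fixed compact set of pairs $(y,\varpi)$, with $y\in C_T^1$, the remainder $r_n$ is continuous into $C^0_T$ and tends to zero uniformly.

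For small $\Delta$, Lemma 4(c) shows that the kernel of $\mathcal L_\Delta$ is spanned by $X_kz_k$ and $X_k\dot z_k$, where $X_k$ is the $k$th column of $X$. Let $\Pi$ be the $L^2$ projection onto this kernel. On the orthogonal complement, $\mathcal L_\Delta$ has a bounded inverse from $C^0_T$ to $C^2_T$ that depends continuously on $\Delta$.

The map $\varpi\mapsto\Pi F(\varpi)$ is affine. Its components are
$$\langle\dot z_kX_k^\top F\rangle=-\tfrac12\gamma\hat m_k\omega_k^2+\tfrac1{24}\mathcal T_k(\Delta)+\nu x_k^*\langle\dot z_k\mathcal E(\Theta)\rangle,\tag{18}$$
$$\langle z_kX_k^\top F\rangle=-\tfrac12\hat m_k\Xi_{kk}+(\text{terms independent of }\Xi).\tag{19}$$
By Lemma 4(b), its linear part is onto. Let $Z$ be a right inverse.

The sum of (18) over $k$ vanishes for
$$\gamma^0=\frac{2\nu\langle\mathcal E(\Theta)\dot\Theta\rangle}{\sum_k\hat m_k\omega_k^2},$$
which is positive by Lemma 3. Lemma 4(b) then supplies $\Delta^0=O(\nu)$ that makes every component (18) vanish. Equation (19) determines $\Xi^0$. Fix $\nu$ so small that the weights of $L+\Delta^0$ are positive and the kernel description applies. Then $\Pi F(\varpi^0)=0$.

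*Step 4: an exact solution.* Take the $C^1$ closure of a large ball in $C^2_T$, and form its product with a small closed ball around $\varpi^0$. This set is compact and convex. For large $n$, it is mapped continuously into itself by
$$(y,\varpi)\mapsto\Big(\mathcal L_\Delta^{-1}(I-\Pi)\big(F(\varpi)+r_n\big),\ \varpi^0-Z\Pi r_n\Big).$$
Schauder's theorem gives a fixed point. At this point $\Pi(F+r_n)=0$, so (17) holds exactly.

*Step 5: restoring the other correctors.* The hub frequencies are $x_j^\top\dot z+O(n^{-2})$ with $x_j\in\mathcal C$. The inner frequencies are convex combinations of these, up to $O(n^{-5})$. For large $n$, all of them lie strictly inside the band.

Choose the gains of these areas so large that (5) holds and $|w_j+\dot w_j/\beta_j|<\bar w$. Choose their capacity intervals to contain the range of $p_j$ in their interiors. Their correctors and projections are then inactive along the solution, which therefore solves (1) and is feasible. Area 0 is safe by (2) and periodicity. The solution is nonconstant because hub 1 follows $\Theta\ne0$ up to $O(n^{-2})$. ∎

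**Corollary 1.** *Fix $M,S,\bar w,\mathcal P$ and a positive gain $\beta\ne\beta^*(M,S,\bar w)$. For all sufficiently small $D>0$ and large $a$, the following are equivalent.*

*(a) Every feasible solution is regulating in every network made of this area and of areas satisfying (5).*

*(b) $\beta>\beta^*(M,S,\bar w)$.*

*Proof:* If $\beta>\beta^*$, then (5) holds for small $D$ and large $a$, and Theorem 1 applies. If $\beta<\beta^*$, Theorem 2 applies. ∎

## 6 Case Study

The network in Theorem 2 may be large, and we do not claim that its orbit is stable. This section proves that an attracting failure already occurs with three identical areas of large inertia. The corrector clips a sum of two sinusoids on one side only, which produces a steady accelerating force. This mechanism is known as harmonic mixing in ratchet models [12]. Related three-frequency locking in the inertial Kuramoto model is studied in [13].

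**Theorem 3.** *Fix $B,\bar w>0$, $a\ge2$, a capacity interval $\mathcal P$, and $\kappa\in(0,1)$. There are $M,D,\beta>0$ with*
$$\kappa S<\beta M\sqrt{\beta^2+\bar w^2}<S,\qquad S=2B,\tag{20}$$
*for which the triangle of identical areas with line strengths $B$ has an orbitally exponentially stable periodic orbit, angle differences being taken modulo $2\pi$. In each period, its three lines slip by one, three and four turns. All solutions starting near the orbit are safe and feasible, and none is regulating.*

*Proof:* We fix $k=\beta M$ and $D$ first, and then let $\epsilon=1/M$ tend to zero.

*Step 1: the waveforms.* Put $s=\theta_1-\theta_2-\pi/2$, $\tilde s=s+\pi/2$ and $\psi=\theta_3-\theta_2+3s$. Then $\dot\psi=m^\top w$ with $m=(3,-4,1)^\top$, and
$$\begin{aligned}\varphi_1&=B[\cos s+\cos(4s-\psi)],\\ \varphi_2&=B[\sin(3s-\psi)-\cos s],\\ -\varphi_3&=B[\cos(3\tilde s-\psi)+\cos(4\tilde s-\psi)].\end{aligned}$$

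For $\psi$ near zero, the maxima over $s$ of $-\varphi_1$, $|\varphi_2|$ and $\varphi_3$ stay below $2B$ by a fixed amount. The functions $\varphi_1$ and $-\varphi_3$ each have one global maximum per period. The second derivatives there are close to $-17B$ and $-25B$, and the maximum values are the analytic functions
$$\hat\varphi_1=B\Big(2-\frac{\psi^2}{34}+O(\psi^4)\Big),\qquad\hat\varphi_3=B\Big(2-\frac{\psi^2}{50}+O(\psi^4)\Big).$$

*Step 2: balancing the mean forces.* Fix a small $\psi=\psi_0>0$, so that $\hat\varphi_1<\hat\varphi_3$. For small $\delta>0$, define levels $l_1<l_3$ by
$$\langle(\varphi_1-l_1)_+\rangle=\delta,\qquad\langle(-\varphi_3-l_3)_+\rangle=3\delta,$$
with means taken over $s$. Set
$$c=\frac{3l_1-l_3}2,\qquad k=\frac c{\bar w},\qquad\Omega=\frac{(l_3-l_1)/2+\delta}k,\qquad D=\frac\delta\Omega.$$
Then $l_1=c+(k-D)\Omega$ and $l_3=c+3(k-D)\Omega$. As $\delta\to0$, we have $l_i\to\hat\varphi_i$, and $\Omega$ tends to a positive limit of order $\psi_0^2$. Taking $\psi_0$ and then $\delta$ small ensures that $2\kappa B<c<2B$ and $3\Omega<\bar w$.

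Let $f_i=-Dw_i+p_i+v_i-\varphi_i$, and let $g_i(w,\psi)$ be its mean at $p=0$. Put $w^0=(\Omega,0,-3\Omega)^\top$. Near $(w^0,\psi_0)$, Step 1 gives
$$\begin{aligned}g_1&=-Dw_1+\langle(\varphi_1-c-(k-D)w_1)_+\rangle,\\ g_2&=-Dw_2,\\ g_3&=-Dw_3-\langle(-\varphi_3-c+(k-D)w_3)_+\rangle.\end{aligned}$$
Thus $g(w^0,\psi_0)=0$ and $m^\top w^0=0$.

Let $\iota_i$ be the fraction of a period in which corrector $i$ is active, so that $\iota_2=0$. At $(w^0,\psi_0)$, define
$$\gamma_i=-\partial_{w_i}g_i=D+(k-D)\iota_i,\qquad n_i=m_i\,\partial_\psi g_i.$$
Then $n_2=0$, and as $\delta\to0$,
$$n_1=3\iota_1\big(\hat\varphi_1'(\psi_0)+o(1)\big),\qquad n_3=-\iota_3\big(\hat\varphi_3'(\psi_0)+o(1)\big).$$

The area of a parabolic cap is proportional to its curvature times the cube of its width. Hence $\iota_1$ and $\iota_3$ are of order $\delta^{1/3}$, while $D=O(\delta)$. Letting $\delta\to0$ and then $\psi_0\to0$ gives
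$$\frac{\gamma_3}{\gamma_1}\to\Big(\frac{51}{25}\Big)^{1/3},\qquad\frac{n_3}{-n_1}\to\frac{17}{75}\Big(\frac{51}{25}\Big)^{1/3}.$$
We may therefore fix $\psi_0$ and $\delta$ so that
$$0<\gamma_2<\gamma_1<\gamma_3<2\gamma_1,\qquad0<n_3<-n_1/2,\tag{21}$$
and so that the peak corrections $\pm(\hat\varphi_i-l_i)$ lie in the interior of $\mathcal P$.

*Step 3: existence.* Put $\eta=(p,\xi+w)$ and use $s$ as time. Near the motion just described, (1) reads
$$\psi'=\frac{m^\top w}{w_1-w_2},\qquad w'=\frac{\epsilon f}{w_1-w_2},\qquad\eta'=\frac{A\eta+\epsilon(0,f)}{w_1-w_2},$$
where $A=\begin{pmatrix}-aI&-I\\I&0\end{pmatrix}$ is Hurwitz. The field is continuous and piecewise smooth, and its switching surfaces are crossed transversally. So the periodicity conditions
$$\int_0^{2\pi}\frac{m^\top w}{w_1-w_2}\,ds=0,\qquad\int_0^{2\pi}\frac f{w_1-w_2}\,ds=0,\qquad\eta(2\pi)=\eta(0)$$
are $C^1$ in the initial data and in $\epsilon$.

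At $\epsilon=0$, they reduce to $\eta=0$, $m^\top w=0$ and $g=0$. Their Jacobian is invertible because (21) gives $n_1/\gamma_1+n_3/\gamma_3<0$. The implicit function theorem yields a periodic solution
$$(\psi,w,\eta)=(\psi_0,w^0,0)+O(\epsilon).$$
For small $\epsilon$, it satisfies the frequency and capacity limits strictly. Inequality (20) holds because $\beta M\sqrt{\beta^2+\bar w^2}\to c$.

*Step 4: stability.* With $e=m/\Omega$, the variational equation has the form
$$\begin{aligned}\delta\psi'&=(e+O(\epsilon))^\top\delta w,\\ \delta w'&=\epsilon\big(C(s)\,\delta\psi+G(s)\,\delta w+O(1)\,\delta\eta\big),\\ \delta\eta'&=\Omega^{-1}A\,\delta\eta+O(\epsilon)(\delta\psi,\delta w,\delta\eta).\end{aligned}$$
Its coefficients are bounded. As $\epsilon\to0$, their means satisfy $\bar C\to\partial_\psi g/\Omega$ and $\bar G\to-\mathrm{diag}(\gamma_i)/\Omega$.

Let $C_1$ be the zero-mean primitive of $C-\bar C$. Substitute $\delta w=\sqrt\epsilon\,W+\epsilon C_1\delta\psi$ and $\delta\eta=\epsilon^{3/4}Y$. A further periodic change of $Z=(\delta\psi,W)$, of the form $I+O(\epsilon)$, replaces the terms of order $\epsilon$ by their means. The result is
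$$\begin{aligned}Z'&=\big(\sqrt\epsilon A_0+\epsilon A_1+O(\epsilon^{3/2})\big)Z+O(\epsilon^{5/4})Y,\\ Y'&=\Omega^{-1}AY+O(\epsilon^{1/4})(Z,Y),\end{aligned}$$
where
$$A_0=\begin{pmatrix}0&e^\top\\\bar C&0\end{pmatrix},\qquad A_1=\begin{pmatrix}0&0\\0&\bar G\end{pmatrix}.$$

We have $e^\top\bar C\to(n_1+n_3)/\Omega^2<0$. So $A_0$ is diagonalizable, with a purely imaginary pair of eigenvalues and a double zero. On either imaginary eigenspace, the spectral compression of $A_1$ is
$$\frac{e^\top\bar G\bar C}{2e^\top\bar C}\ \longrightarrow\ -\frac{n_1\gamma_1+n_3\gamma_3}{2\Omega(n_1+n_3)}.$$
On the kernel of $A_0$, the eigenvalues of the compression are the roots of $e^\top\mathrm{adj}(\lambda I-\bar G)\bar C$. They tend to
$$-\frac{\gamma_2}\Omega\qquad\text{and}\qquad-\frac{n_1\gamma_3+n_3\gamma_1}{\Omega(n_1+n_3)}.$$
By (21), all three limits are negative and the last two are distinct.

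Thus $\sqrt\epsilon A_0+\epsilon A_1$ is diagonalized by a matrix $P$ such that $P$ and $P^{-1}$ are bounded as $\epsilon\to0$. Its eigenvalues have real parts at most $-c_0\epsilon$ for some $c_0>0$. Let $A^\top Q+QA=-\Omega I$. For some $c_1>0$, the function $|P^{-1}Z|^2+\epsilon Y^\top QY$ has derivative at most
$$\big(-c_1\epsilon+O(\epsilon^{5/4})\big)\big(|Z|^2+|Y|^2\big).$$
Hence, for small $\epsilon$, all multipliers of the $C^1$ return map lie inside the unit circle.

Nearby solutions remain near the orbit. They are therefore safe and feasible, and $w_1$ stays near $\Omega>0$. The slip counts follow from the definitions of $s$ and $\psi$. ∎

**Remark 4.** The integrator in (1b) does not remove this frequency offset. It integrates $p_i$, and it absorbs a constant $w_i$ through $\xi_i=-w_i$. On the orbit, the generation references are within $O(1/M)$ of the optimal dispatch and no frequency or capacity limit is violated, yet every tie-line slips indefinitely.

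## 7 Conclusion

On lossless sinusoidal networks with zero scheduled flows and a common symmetric band, the barrier gain in the scheme of [1] cannot be lowered freely. The local rule (5) restores frequency along every feasible solution. In the limit of small damping and large cost coefficient, its threshold (10) is exact, and just below it three identical areas can settle into a safe out-of-step motion. We have not determined the exact threshold for a fixed damping and cost coefficient, nor the behavior at $\beta=\beta^*$.
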